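\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}[section]
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\rank}{rank}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Mf}{\mathcal{M}}
\newcommand{\mf}{\mathfrak{m}}

\title{An Elementary Proof of the Error Bounds for Low Rank plus Structured Sparse Vector Autoregressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A vector autoregression (VAR) with a low-rank plus (group) sparse transition matrix describes both common movements and individual interactions in a large collection of time series. Basu, Li and Michailidis bounded the error of a penalized least squares estimate of the two components. We give a short, self-contained proof of their result. All the required deviation bounds come from one comparison inequality for products of Gaussian matrices, and the only probabilistic tools are the inequalities of Jensen and Markov and the moments of the chi-square law. The Hanson--Wright inequality, the cross-spectral analysis and the covering arguments of the original proof are not needed. We also show that one factor in the printed bound, which depends on the units of measurement, is erroneous and has to be deleted. A few further lines reduce the sample size requirement to a universal multiple of the dimension.
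\end{abstract}

\section{Introduction}

Large panels of time series in finance, macroeconomics and neuroscience are often driven by a few common effects, together with a small number of direct lead-lag relationships. A natural model for such data is the $p$-dimensional VAR
\begin{equation}\label{eq:var}
X^t=B'X^{t-1}+\epsilon^t,
\end{equation}
in which $B$ is the sum of a matrix of rank $r$ and a matrix with $s$ nonzero entries, or with few nonzero groups of entries. Basu, Li and Michailidis \cite{BLM} estimate the two summands from $N$ transitions, using a nuclear norm penalty and a (group) lasso penalty. Their main result \cite[Propositions 4 and 5]{BLM} bounds the squared error by a term of order $(rp+s\log p)/N$, or its group analogue, plus a term that accounts for the nonidentifiability of the decomposition.

The proof in \cite{BLM} has a deterministic part, which uses lemmas of \cite{ANW,RFP}, and a probabilistic part, which controls the Gram matrix of the design and the product of the design with the noise. The difficulty is in the second part, since the rows of the design depend on each other and on the noise. It is resolved there through the scalar deviation bounds of \cite[Proposition 2.4]{BM}. These rest on the Hanson--Wright inequality, on a polarization into three quadratic forms, and on a bound for the cross-spectrum of the process and its innovations. Two $\epsilon$-net arguments and two further union bounds then lead from scalars to matrix norms. The extension to heavy tails in \cite{HM} also proceeds by scalar bounds and discretization. General norm penalties are handled by chaining in \cite{MB}, while \cite{LCL} studies projected gradient methods for related models.

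Here the probabilistic part is reduced to one statement. For jointly Gaussian matrices $U$ and $V$, and in any norm, the fluctuation of $U'V$ is controlled by matrices with i.i.d.\ entries, \textit{whatever the dependence between $U$ and $V$}. A rotation makes the two factors independent, and adding noise makes each of them white. The resulting norms are then read off from chi-square moments. The deterministic part follows the plan of \cite{ANW}. We give it in full, treating the interaction of the two components as additional noise, so that both penalties are handled by the same use of the triangle inequality.

The individual devices are known. The rotation is classical Gaussian decoupling. It was applied to sample covariance matrices in \cite{LV} and \cite[Section 5]{vH}, and Han and Li \cite{HL}, whose work is the closest to ours in method, adapted the argument of \cite{vH} to autocovariance matrices of Gaussian time series. That argument continues with a Slepian-type comparison, which we do not need. The use of a high moment in place of a net is in the spirit of \cite{Bar}, and the use of first order optimality in oracle inequalities appears in \cite{KLT}. Our contribution is to combine these ideas into a complete elementary proof. None of the cited results is assumed.

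\medskip
\textit{\textbf{Notation:}} We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The transpose and conjugate transpose of $A$ are $A'$ and $A^\dagger$, and $\langle A,D\rangle=\operatorname{tr}(A'D)$. The entries of a $p\times p$ matrix are partitioned into groups $G_1,\dots,G_K$ of size at most $m$. The norms $\|A\|_{2,1}=\sum_k\|A_{G_k}\|_F$ and $\|A\|_{2,\max}=\max_k\|A_{G_k}\|_F$ are dual to each other, and for singleton groups they are the entrywise norms $\|A\|_1$ and $\|A\|_{\max}$. Extreme eigenvalues are denoted by $\Lambda_{\min}$ and $\Lambda_{\max}$, and $\preceq$ is the semidefinite order. For a random matrix $U$, $\Cov(U)$ is the covariance matrix of the vector of all its entries. Finally, $Z_{n,p}$ is an $n\times p$ matrix of independent $N(0,1)$ variables. We assume $p\ge2$.

\section{Model Formulation and Estimation Procedure}

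In \eqref{eq:var}, let the $\epsilon^t$ be i.i.d.\ $N(0,\Sigma_\epsilon)$ with $\Sigma_\epsilon$ positive definite, and let
\[
B=L^*+R^*,\qquad \rank(L^*)\le r,\qquad R^*\text{ has at most $g$ nonzero groups}.
\]

\textit{Stability.} The model is assumed stable in the usual sense \cite{Lut}: the eigenvalues of $B$ lie in the open unit disc, and $X^t=\sum_{j\ge0}(B')^j\epsilon^{t-j}$ is the stationary solution.\footnote{The definition displayed in \cite{BLM} mentions only the unit circle. The proof there also uses that $\epsilon^t$ is uncorrelated with $X^{t-1}$. This gives $\Gamma=B'\Gamma B+\Sigma_\epsilon$ for $\Gamma=\Cov(X^t)$, which forces the eigenvalues of $B$ into the open disc.} With $\B(z)=I-B'z$, its spectral density is
\[
f_X(\theta)=\tfrac1{2\pi}\,\B(e^{i\theta})^{-1}\,\Sigma_\epsilon\,\big(\B(e^{i\theta})^{-1}\big)^\dagger .
\]
Following \cite{BM}, put $\mf=\min_\theta\Lambda_{\min}(f_X(\theta))$ and $\Mf=\max_\theta\Lambda_{\max}(f_X(\theta))$. Let $\mu_{\min}(\B)$ and $\mu_{\max}(\B)$ be the smallest and largest eigenvalue of $\B(z)^\dagger\B(z)$ over $|z|=1$. The formula for $f_X$ shows that
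\begin{equation}\label{eq:mM}
2\pi\mf\ge\frac{\Lambda_{\min}(\Sigma_\epsilon)}{\mu_{\max}(\B)},\qquad
2\pi\Mf\le\frac{\Lambda_{\max}(\Sigma_\epsilon)}{\mu_{\min}(\B)}.
\end{equation}
The spectral density is used only through the following standard fact \cite[Proposition 2.3]{BM}.

\begin{lem}\label{lem:cov}
If $a_0,\dots,a_{N-1}\in\mathbb R^p$ and $\sum_t\|a_t\|^2=1$, then $2\pi\mf\le\Var\big(\sum_t a_t'X^t\big)\le2\pi\Mf$.
\end{lem}

\begin{proof}
Let $a(\theta)=\sum_t a_te^{it\theta}$. Since $\Ex\, X^t(X^k)'=\int_{-\pi}^{\pi}f_X(\theta)e^{-i(t-k)\theta}d\theta$, the variance equals $\int_{-\pi}^{\pi}a(\theta)^\dagger f_X(\theta)a(\theta)\,d\theta$. By Parseval's identity, $\int_{-\pi}^{\pi}\|a(\theta)\|^2d\theta=2\pi$.
\end{proof}

\subsection{Estimation Procedure}

Suppose that $X^0,\dots,X^N$ are observed. Let $\Y$, $\X$ and $E$ be the $N\times p$ matrices whose $t$-th rows are $(X^t)'$, $(X^{t-1})'$ and $(\epsilon^t)'$, so that $\Y=\X B+E$. The estimate $(\hat L,\hat R)$ of \cite{BLM} is any solution of
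\begin{equation}\label{eq:opt}
\min_{L,R\,:\ \|L\|_{2,\max}\le\rho}\ \ \tfrac12\|\Y-\X(L+R)\|_F^2+\lambda_N\|L\|_*+\mu_N\|R\|_{2,1},
\qquad \rho=\frac{\beta}{\sqrt K}.
\end{equation}
The constraint, which comes from \cite{ANW}, limits how much of the sparse component can be mistaken for part of the low-rank one.

\medskip
\textit{Remark.} The entrywise sparse model is the case of singleton groups, where $m=1$ and $K=p^2$. In that case one writes $S,s,\alpha$ for $R,g,\beta$, and $\rho=\alpha/p$. It needs no separate proof.

\section{Theoretical Properties}

We begin with a bound for fixed $\X$ and $E$. It involves a curvature $\zeta>0$ and tuning parameters that satisfy
\begin{equation}\label{eq:tune}
\lambda_N\ge\|\X'E\|_2,\qquad \mu_N=\nu_N+4\zeta\rho\quad\text{with}\quad\nu_N\ge\|\X'E\|_{2,\max}.
\end{equation}

\begin{prop}\label{prop:det}
Suppose that $\X'\X\succeq5\zeta I$, that $\|L^*\|_{2,\max}\le\rho$, and that \eqref{eq:tune} holds. Then every solution of \eqref{eq:opt} satisfies
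\[
\|\hat L-L^*\|_F^2+\|\hat R-R^*\|_F^2\le\frac{11\,r\lambda_N^2+4\,g\nu_N^2}{\zeta^2}+32\,g\rho^2 .
\]
\end{prop}

\noindent The proof is in Appendix \ref{app:det}.

It remains to control $\X'E$ and $\X'\X$. Both are products of jointly Gaussian matrices, so both are covered by the next result. It makes no assumption on the cross-covariance of $U$ and $V$, and it allows $U=V$.

\begin{prop}\label{prop:dev}
Let $N\ge p$, and let $U,V$ be centered, jointly Gaussian $N\times p$ matrices with $\Cov(U)\preceq u^2I$ and $\Cov(V)\preceq v^2I$, where $u,v>0$. Put $D=U'V-\Ex\, U'V$. Then each of the inequalities
\[
\|D\|_2\le150\,uv\sqrt{Np},\qquad \|D\|_{2,\max}\le150\,uv\sqrt{N(m+\log p)}
\]
holds with probability at least $1-p^{-2}$.
\end{prop}

\noindent The proof is in Appendix \ref{app:dev}.

These two propositions give the main result. We use the noise level and the curvature of \cite{BLM}, the latter multiplied by $N$ because the loss in \eqref{eq:opt} is not normalized:
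\[
\phi=\Lambda_{\max}(\Sigma_\epsilon)\Big[1+\frac{1+\mu_{\max}(\B)}{\mu_{\min}(\B)}\Big],
\qquad
\zeta=\frac{N\Lambda_{\min}(\Sigma_\epsilon)}{2\pi\mu_{\max}(\B)}.
\]
The tuning parameters are
\begin{equation}\label{eq:choice}
\lambda_N=300\,\phi\sqrt{Np},\qquad \mu_N=300\,\phi\sqrt{N(m+\log p)}+4\zeta\rho .
\end{equation}
Numerical constants have not been optimized.

\begin{prop}[Main result]\label{prop:main}
There is a universal constant $c_0$ with the following property. Let $N\ge750^2\,p\,\Mf^2/\mf^2$ and choose the tuning parameters by \eqref{eq:choice}. Then, with probability at least $1-3p^{-2}$, every solution of \eqref{eq:opt} obeys the following bound.

\smallskip
\noindent (a) In the sparse model, if $\|L^*\|_{\max}\le\alpha/p$,
\[
\|\hat L-L^*\|_F^2+\|\hat S-S^*\|_F^2\le
\frac{c_0\,\phi^2\mu_{\max}^2(\B)}{\Lambda_{\min}^2(\Sigma_\epsilon)}\cdot\frac{rp+s\log p}{N}+32\,\frac{s\alpha^2}{p^2}.
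\]
(b) In the group sparse model, if $\|L^*\|_{2,\max}\le\beta/\sqrt K$,
\[
\|\hat L-L^*\|_F^2+\|\hat R-R^*\|_F^2\le
\frac{c_0\,\phi^2\mu_{\max}^2(\B)}{\Lambda_{\min}^2(\Sigma_\epsilon)}\cdot\frac{rp+g(m+\log p)}{N}+32\,\frac{g\beta^2}{K}.
\]
\end{prop}

\begin{proof}
We have $\Cov(\X)\preceq2\pi\Mf I$ by Lemma \ref{lem:cov}, and $\Cov(E)\preceq\Lambda_{\max}(\Sigma_\epsilon)I$. Also $\Ex\,\X'E=0$, because $\epsilon^t$ is independent of $X^{t-1}$. Apply Proposition \ref{prop:dev} to $(\X,E)$. By \eqref{eq:mM}, $uv\le\Lambda_{\max}(\Sigma_\epsilon)/\sqrt{\mu_{\min}(\B)}\le\phi/2$, so
\begin{equation}\label{eq:noise}
\|\X'E\|_2\le75\,\phi\sqrt{Np},\qquad\|\X'E\|_{2,\max}\le75\,\phi\sqrt{N(m+\log p)}.
\end{equation}
Apply it next to $(\X,\X)$. Lemma \ref{lem:cov} gives $\Ex\,\X'\X\succeq2\pi\mf NI$, so
\begin{equation}\label{eq:gram}
\Lambda_{\min}(\X'\X)\ge2\pi\big(\mf N-150\,\Mf\sqrt{Np}\big)\ge\tfrac{8\pi}{5}\,\mf N\ge5\zeta .
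\end{equation}
These three bounds hold together with probability at least $1-3p^{-2}$, and Proposition \ref{prop:det} then yields (b). Part (a) is the case $m=1$, since $1+\log p\le3\log p$.
\end{proof}

\textit{Remark.} On the same event, the bounds hold for all smaller tuning parameters that still satisfy \eqref{eq:tune}. By \eqref{eq:noise}, these include $\lambda_N=4\|\X'E\|_2$ and $\mu_N=4\|\X'E\|_{2,\max}+4\zeta\rho$, the smallest values admitted in \cite[Proposition 1]{BLM}. Part (b) implies the rate $(rp+gm\log p)/N$ stated in \cite{BLM}, because $m+\log p\le3m\log p$.

\medskip
\textit{Remark (a correction to the printed statement).} In \cite[Propositions 4 and 5]{BLM}, the last term of the bound carries the additional factor $\kappa=\Lambda_{\min}^2(\Sigma_\epsilon)/\mu_{\max}^2(\B)$. When $\kappa\ge1$, Proposition \ref{prop:main} implies the printed inequalities. For small $\kappa$ they are false, for every choice of tuning parameters.

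To see this, fix $p$, let $e_1$ be the first coordinate vector, and take
\[
\alpha=r=s=1,\qquad L^*=-S^*=e_1e_1'/p,\qquad \Sigma_\epsilon=I/8 .
\]
Then $B=0$ and $\kappa=1/64$, so the printed bound tends to $1/(2p^2)$ as $N\to\infty$. The ordinary least squares estimate $\hat B$ tends to $0$ in probability, by the law of large numbers. The pair $(0,\hat B)$ is feasible in \eqref{eq:opt} and minimizes the quadratic term. If $\mu_N=0$, it is therefore a solution. If $\mu_N>0$, comparison with it shows that every solution has $\|\hat S\|_1\le\|\hat B\|_1$. In both cases there is a solution with $\|\hat S-S^*\|_F^2\to1/p^2$. Hence, for every $p$, the printed bound fails with probability tending to one.

The factor is a slip in the final substitution. The bound of \cite[Proposition 1]{BLM} contains the term $16\mu_N^2s/\zeta^2\ge256\,s\alpha^2/p^2$, in which $\zeta$ cancels. Thus the original argument also leads to a last term without $\kappa$, and with a constant larger than $32$.

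\medskip
The proof of the result of \cite{BLM} is now complete, given the first two propositions. With little extra work, its sample size requirement can be freed from the spectral density.

\begin{prop}\label{prop:burn}
Proposition \ref{prop:main} remains true if the condition on $N$ is replaced by $N\ge10^6p$.
\end{prop}

\noindent The proof is at the end of Appendix \ref{app:dev}. In particular, it does not matter whether $\mf$ in the sample size condition is defined by an infimum, as in \cite{BM} and here, or by a supremum, as printed in \cite{BLM}, since $\Mf/\mf\ge1$ in both cases. For comparison, the lower bounds on Gram matrices in \cite{SMTJR,Zie} apply to more general processes, but require $N$ to exceed $p$ times the logarithm of a condition number.

\section{Discussion}

The proof uses three properties of the data: $(\X,E)$ is centered and jointly Gaussian, $\Ex\,\X'E=0$, and the eigenvalues of $\Cov(\X)$ and $\Cov(E)$ are controlled. It therefore applies to any Gaussian stochastic regression with these properties, stationary or not. The comparison \eqref{eq:compare} below holds in every norm, so the noise level for another penalty is found by evaluating its dual norm on a matrix with i.i.d.\ entries. Gaussianity, which is also assumed in \cite{BLM}, is essential to the argument, and we do not recover the heavy-tailed results of \cite{HM}.

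\appendix

\section{Estimation Error Bounds}\label{app:det}

Let $\|\cdot\|_\circ$ be a norm, and let $V$ have dual norm at most $t$. Suppose that $D=D_1+D_2$ and $\|A+D_2\|_\circ=\|A\|_\circ+\|D_2\|_\circ$. Then $\langle V,D\rangle\le t\|D_1\|_\circ+t\|D_2\|_\circ$ and $\|A+D\|_\circ\ge\|A\|_\circ+\|D_2\|_\circ-\|D_1\|_\circ$. This gives the usual decomposability inequality
\begin{equation}\label{eq:tri}
\langle V,D\rangle+t\big(\|A\|_\circ-\|A+D\|_\circ\big)\le2t\|D_1\|_\circ .
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:det}]
Dividing $\X,\Y,E$ by $\sqrt\zeta$ and the tuning parameters by $\zeta$, we may assume that $\zeta=1$. Drop the subscript $N$ and put
\[
W=\X'E,\quad \Delta^L=\hat L-L^*,\quad\Delta^R=\hat R-R^*,\quad\Delta=\Delta^L+\Delta^R,\quad
\delta^2=\|\Delta^L\|_F^2+\|\Delta^R\|_F^2 .
\]
The segment from $(\hat L,\hat R)$ to $(L^*,R^*)$ is feasible. At its starting point, the quadratic term of \eqref{eq:opt} has derivative $\langle W,\Delta\rangle-\|\X\Delta\|_F^2$ along the segment. By convexity, the one-sided derivative of the penalty is at most its increment over the segment. By optimality, the sum of the two derivatives is nonnegative. Since
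\[
\|\X\Delta\|_F^2\ge5\|\Delta\|_F^2=\delta^2+4\|\Delta\|_F^2+2\langle\Delta^L,\Delta^R\rangle,
\]
we obtain
\begin{equation}\label{eq:basic}
\begin{split}
\delta^2+4\|\Delta\|_F^2\le{}&\Big[\langle W,\Delta^L\rangle+\lambda\big(\|L^*\|_*-\|\hat L\|_*\big)\Big]\\
&+\Big[\langle W-2\Delta^L,\Delta^R\rangle+\mu\big(\|R^*\|_{2,1}-\|\hat R\|_{2,1}\big)\Big].
\end{split}
\end{equation}
We have $\|W\|_2\le\lambda$. Also $\|\Delta^L\|_{2,\max}\le2\rho$, so that $\|W-2\Delta^L\|_{2,\max}\le\nu+4\rho=\mu$. Thus \eqref{eq:tri} applies to both brackets.

For the first, let $P$ and $Q$ be the orthogonal projections onto the column and row spaces of $L^*$, and take $D_2=(I-P)\Delta^L(I-Q)$, as in \cite{RFP}. The matrices $L^*$ and $D_2$ have orthogonal column spaces and orthogonal row spaces, so their nuclear norms add. The remainder $D_1=P\Delta^L+(I-P)\Delta^LQ$ has rank at most $2r$ and is orthogonal to $D_2$, so $\|D_1\|_*\le\sqrt{2r}\,\delta$. The first bracket is therefore at most
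\[
2\lambda\sqrt{2r}\,\delta\le\tfrac14\delta^2+8r\lambda^2 .
\]
For the second, let $D_1$ be the restriction of $\Delta^R=\Delta-\Delta^L$ to the nonzero groups of $R^*$. Then $\|D_1\|_{2,1}\le\sqrt g\,\|\Delta\|_F+2g\rho$, and the second bracket is at most
\[
2\mu\sqrt g\,\|\Delta\|_F+4g\mu\rho\le4\|\Delta\|_F^2+g\big(\tfrac14\mu^2+4\mu\rho\big).
\]
Finally, $\frac14\mu^2+4\mu\rho=\frac14\nu^2+6\nu\rho+20\rho^2\le\frac52\nu^2+24\rho^2$. Hence \eqref{eq:basic} gives $\frac34\delta^2\le8r\lambda^2+\frac52g\nu^2+24g\rho^2$, which implies the claim.
\end{proof}

\section{Deviation Bounds}\label{app:dev}

For a real random variable $\xi$, write $[\xi]_q=(\Ex|\xi|^q)^{1/q}$.

\begin{proof}[Proof of Proposition \ref{prop:dev}]
Let $\|\cdot\|_\circ$ be any norm, and set $q=2\lceil\log p\rceil$, so that $2\le q\le2p$.

\medskip
\textit{1. Reduction to independent entries.} If $Y$ is a centered Gaussian $n\times p$ matrix with $\Cov(Y)\preceq\sigma^2I$, then
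\begin{equation}\label{eq:white}
\big[\|Y\|_\circ\big]_q\le\sigma\big[\|Z_{n,p}\|_\circ\big]_q .
\end{equation}
Indeed, adding to $Y$ an independent centered Gaussian matrix with covariance $\sigma^2I-\Cov(Y)$ produces a copy of $\sigma Z_{n,p}$ whose conditional mean given $Y$ is $Y$, and Jensen's inequality applies.

Let $(\tilde U,\tilde V)$ be an independent copy of $(U,V)$, and put $U_\pm=(U\pm\tilde U)/\sqrt2$ and $V_\pm=(V\pm\tilde V)/\sqrt2$. The pairs $(U_+,V_+)$ and $(U_-,V_-)$ are jointly Gaussian and uncorrelated, so they are again independent copies of $(U,V)$. In the identity
\[
U'V-\tilde U'\tilde V=U_+'V_-+U_-'V_+ ,
\]
the left side has conditional mean $D$ given $(U,V)$, and each term on the right is distributed as $U'\tilde V$. By Jensen's inequality and the triangle inequality, $[\|D\|_\circ]_q\le2[\|U'\tilde V\|_\circ]_q$.

Given $U$, the matrix $U'\tilde V$ is centered Gaussian with covariance at most $v^2\|U\|_2^2I$, because $\langle A,U'\tilde V\rangle=\langle UA,\tilde V\rangle$ has conditional variance at most $v^2\|U\|_2^2\|A\|_F^2$. Apply \eqref{eq:white} first to $U'\tilde V$ given $U$, and then to $U$ with the spectral norm. This gives
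\begin{equation}\label{eq:compare}
\big[\|D\|_\circ\big]_q\le2uv\,\big[\|Z_{N,p}\|_2\big]_q\,\big[\|Z_{p,p}\|_\circ\big]_q .
\end{equation}

\textit{2. Norms of matrices with independent entries.} Let $\chi_n$ be the length of a standard Gaussian vector in $\mathbb R^n$. From $\Ex\chi_n^{2j}=n(n+2)\cdots(n+2j-2)$ we get
\[
[\chi_n]_{2j}\le\sqrt{n+2j-2},\qquad[\chi_1]_{2j}\ge(j!)^{1/(2j)}\ge\sqrt{j/e}.
\]
Bounding the maximum of the $q$-th powers over the $K\le p^2$ groups by their sum,
\begin{equation}\label{eq:grp}
\big[\|Z_{p,p}\|_{2,\max}\big]_q\le K^{1/q}[\chi_m]_q\le e\sqrt{m+2\log p}\le5\sqrt{m+\log p}.
\end{equation}
Now let $Z=Z_{n,p}$ with $n\ge p$, let $w$ be a top right singular vector of $Z$, and let $h\sim N(0,I_p)$ be independent of $Z$. Then $\|Z\|_2\,|w'h|\le\|Zh\|$. Given $Z$, the variable $|w'h|$ is distributed as $\chi_1$. Given $h$, the variable $\|Zh\|$ is distributed as $\|h\|\chi_n$. Taking moments of order $2p$,
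\begin{equation}\label{eq:spec}
\big[\|Z\|_2\big]_q\le\big[\|Z\|_2\big]_{2p}\le\frac{[\chi_n]_{2p}\,[\chi_p]_{2p}}{[\chi_1]_{2p}}
\le\frac{\sqrt{3n}\,\sqrt{3p}}{\sqrt{p/e}}\le5\sqrt n .
\end{equation}

Substituting \eqref{eq:grp} and \eqref{eq:spec} in \eqref{eq:compare} yields
\[
\big[\|D\|_2\big]_q\le50\,uv\sqrt{Np},\qquad\big[\|D\|_{2,\max}\big]_q\le50\,uv\sqrt{N(m+\log p)} .
\]
Markov's inequality, in the form $\mathbb P(|\xi|>3[\xi]_q)\le3^{-q}\le p^{-2}$, completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:burn}]
Only \eqref{eq:gram} used more than $N\ge p$, and it concerns the law of $\X$ alone. By Lemma \ref{lem:cov}, $\Cov(\X)\succeq2\pi\mf I$. We may therefore realize $\X$ as $Y+\sqrt{2\pi\mf}\,Z_{N,p}$, with $Y$ Gaussian and independent of $Z_{N,p}$. We now project $Y$ away, a device familiar from smoothed analysis (compare \cite{SST}). Choose an $N\times(N-p)$ matrix $H$, a measurable function of $Y$, with orthonormal columns and $H'Y=0$. Conditioning on $Y$ shows that $Z=H'Z_{N,p}$ is a copy of $Z_{N-p,p}$. Moreover,
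\[
\X'\X\succeq\X'HH'\X=2\pi\mf\,Z'Z .
\]
For $N\ge10^6p$, Proposition \ref{prop:dev} with $U=V=Z$ gives $\Lambda_{\min}(Z'Z)\ge N-p-150\sqrt{Np}\ge\frac45N$ with probability at least $1-p^{-2}$. On this event $\Lambda_{\min}(\X'\X)\ge\frac{8\pi}{5}\mf N\ge5\zeta$, as in \eqref{eq:gram}.
\end{proof}

\end{document}
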